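# SOLVING UNIFORMLY NONSINGULAR EQUATIONS FROM RESIDUAL NORMS: THE ROLE OF THE JACOBIAN DETERMINANT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F:R^n\to R^n$ have a continuous Jacobian $J$ with $\|J\|\le\kappa$ and $\|J^{-1}\|\le1$ everywhere, and let $|\det J|$ vary by a factor of at most $D$. We show that a random search which sees only $\|F\|$ halves the residual with $O(Dn^2\kappa^2\log(2n\kappa))$ expected evaluations. No symmetry, monotonicity or modulus of continuity of $J$ is required. We then prove lower bounds for all methods that access $F$ only through $\|F\|^2$ and its derivatives. With $\kappa_0$ an absolute constant, the factor $D$ is necessary up to a logarithm when $D\le e^{n/8}$ and $\kappa\ge\max\{\kappa_0,\log D\}$. If $J$ has Lipschitz constant $M\ge1$, the initial residual is at most $1$, and $\kappa\ge\kappa_0$ is polynomial in $n$, then the worst-case cost is polynomial in $n$ if and only if $\min\{D,M\}$ is. Without a bound on $M$, deterministic methods of this kind need exponentially many evaluations for every fixed $\kappa>1$, even when $D=1$.

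**Key words:** *general nonlinear equations, residual norm, evaluation complexity, Jacobian determinant, random search, lower bounds*

**Mathematics Subject Classification:** *65H10, 65Y20, 90C56*

## 1 Introduction

This paper is about the cost of solving
$$F(x)=0,\tag{1.1}$$
where $F:R^n\to R^n$ has a continuous Jacobian $J=F'$ satisfying
$$\|J(x)\|\le\kappa,\qquad\|J(x)^{-1}\|\le1,\qquad\forall x\in R^n.\tag{1.2}$$
The constant $1$ is a normalization. By Hadamard's theorem [13, Theorem 5.3.10], such an $F$ is a diffeomorphism of $R^n$. Its inverse is $1$-Lipschitz, and the solution $x^*$ is the only stationary point of $f=\frac12\|F\|^2$.

When $J$ is symmetric, the BFGS method of Li and Fukushima [10] solves (1.1) without derivatives. In that case Su, Zhang and Zhao [14] proved a dimension-free bound on the number of evaluations of $F$, with no modulus of continuity for $J$. Zhou and Zhang [17] removed the symmetry assumption of [10] by differencing the scalar function $f$. Their method uses nothing but residual norms, and it converges globally when $J$ is Lipschitz continuous. They give no bound on its cost.

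If $J$ has Lipschitz constant $M$, Gauss-Newton type methods reach the region of fast convergence after $O(1+M\|F(x_0)\|)$ linearizations [12], and this order is optimal for methods of that type [15]. The bound is of no use when $M$ is very large. Exponential lower bounds are known for Brouwer fixed points [5] and for stationary points of nonsmooth functions [4, 9], but those problems are not subject to (1.2). We ask when a well-conditioned general system can be solved efficiently through its merit function.

A *residual method* chooses points adaptively, possibly at random. At each point it receives the value of $f$ and all derivatives of $f$ that exist there. It has no other access to $F$. The method of [17] is an example, as is any minimization method that treats $f$ as a black box.

For $D\in[1,\infty)$ and $M\in[1,\infty]$, let $\mathcal F(n,\kappa,D,M)$ consist of the maps satisfying (1.2), $\|F(0)\|\le1$, and
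$$|\det J(x)|\le D|\det J(x')|,\qquad\|J(x)-J(x')\|\le M\|x-x'\|,\qquad\forall x\ne x'.\tag{1.3}$$
A query $x$ is *successful* if $\|F(x)\|\le\frac12\|F(0)\|$. Let $N(n,\kappa,D,M)$ be the least $T$ such that some residual method makes a successful query among its first $T$, with probability at least $1/2$, for every $F$ in the class. We prove that, with absolute constants $c,C,\kappa_0>0$,
$$N(n,\kappa,D,M)\le Cn^2\kappa^2\log(2n\kappa)\min\{D,M\},\tag{1.4}$$
$$N(n,\kappa,D,\infty)\ge c\,\kappa^{-1}D^{1-C/\kappa}\qquad\text{if }\kappa\ge\kappa_0\text{ and }D\le e^{n/8},\tag{1.5}$$
$$N(n,\kappa,D,M)\ge c\min\{D,M,2^n\}^{c}\qquad\text{if }\kappa\ge\kappa_0.\tag{1.6}$$
The algorithm behind (1.4) uses no derivatives. It solves volume preserving systems at a cost polynomial in $n$ and $\kappa$, however fast their Jacobians vary. By (1.5), its linear dependence on $D$ is optimal up to a logarithm. By (1.6), some systems with a constant condition number, and with $M=2^{O(n)}$, cost every residual method $2^{\Omega(n)}$ queries. We also show that (1.4) is false for deterministic residual methods.

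Several ideas are taken from earlier work. The algorithm is the Metropolis rule [11] with a cooling schedule, as in simulated annealing for convex problems [8]. Random walks on measure preserving images of convex sets were studied in [1], and spectral gaps of Metropolis chains in [2]. Bounding a hitting time by means of a descent field comes from [16], and comparing measures with a bounded density ratio from [6]. The lower bounds use hidden random directions, as in [3], and a cone of descent cut into a radial function, as in the channel construction of Kornowski and Shamir [9]. The main new work there is to realize exponentially many such cones by the residual of one square system, while controlling its condition number, determinant and smoothness.

Section 2 presents the algorithm and proves (1.4). Sections 3 and 4 prove (1.5) and (1.6), and Section 5 treats deterministic methods. Norms are Euclidean or the induced operator norms, and $e_1$ is the first coordinate vector. The letters $c$ and $C$ denote positive absolute constants which may change from line to line. Arithmetic is exact.

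## 2 Algorithm and Global Convergence

We begin with the idea. Put $\phi(x)=\|F(x)\|$. In the coordinates $y=F(x)$, a random walk with equilibrium density $e^{-\beta\|y\|}$ drifts toward the origin until $\|y\|$ is of order $n/\beta$. We can only walk in the coordinates $x$. This changes lengths by a factor of at most $\kappa$ and relative volumes by a factor of at most $D$. The time needed to reach a level set is governed by an integral inequality which involves only lengths and volumes.

Let $\xi\in R^n$ have independent coordinates with density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. Each use of $\xi$ below is a new sample.

**Algorithm 2.1**

**Step 0.** Take $x_0\in R^n$, a tolerance $\varepsilon>0$, the bound $\kappa$ and a parameter $K\ge0$. Set $x:=x_0$.

**Step 1.** Set $r:=\phi(x)$, and stop if $r\le\varepsilon$. Otherwise set
$$\beta:=\frac{4n}{r}+2K,\qquad s:=\frac1{\beta\kappa\sqrt n},\qquad x:=x+s\xi.\tag{2.1}$$

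**Step 2.** If $\phi(x)\le r/2$, return to Step 1.

**Step 3.** Set $x':=x+s\xi$. With probability $\min\{1,e^{\beta(\phi(x)-\phi(x'))}\}$ set $x:=x'$. Return to Step 2.

**Assumption 2.1** Condition (1.2) holds, and there are $D\ge1$ and a $K$-Lipschitz function $b$ such that
$$e^{b(x)}\le|\det J(x)|\le De^{b(x)},\qquad\forall x\in R^n.$$

**Remark 2.1**

(i) The first inequality in (1.3) gives Assumption 2.1 with $K=0$. The algorithm does not need to know $D$. It uses $O(n)$ storage and $O(n)$ operations per evaluation.

(ii) If $J$ is $M$-Lipschitz, then $|\det J(x')/\det J(x)|\le(1+M\|x-x'\|)^n$. So the assumption holds with $b=\log|\det J|$, $D=1$ and $K=nM$.

(iii) With $K=0$, one can take $D=1$ for scalar multiples of volume preserving maps, and $D=\kappa^n$ in all cases. If every difference $J(x)-J(x')$ has rank at most $j$, one can take $D=\kappa^j$, because at most $j$ eigenvalues of $J(x)J(x')^{-1}$ differ from $1$.

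A *stage* is the work between two visits to Step 1. In the next three lemmas Assumption 2.1 holds and a stage is fixed. Put $\pi(x)=e^{-\beta\phi(x)}$, and let $\|\cdot\|_\pi$ be the norm of $L^2(\pi\,dx)$. Let $q$ be the density of $s\xi$. By (2.1),
$$|\phi(x+z)-\phi(x)|\le1/\beta,\qquad\forall z\in\operatorname{supp}q.\tag{2.2}$$

**Lemma 2.1.** *If $g\in C^1(R^n)$ vanishes wherever $\phi\le r/2-1/\beta$, then*
$$\|g\|_\pi\le\frac{4\sqrt D}{\beta}\|\nabla g\|_\pi.$$

*Proof.* Put $t_0=r/2-1/\beta$. Then $t_0\ge r(2n-1)/(4n)$, so $(n-1)/t_0\le2n/r$. For a unit vector $u$ define
$$h(t)=g(F^{-1}(tu)),\qquad w(t)=t^{n-1}\exp\big(-\beta t-b(F^{-1}(tu))\big).$$
Since $F^{-1}$ is $1$-Lipschitz, $|h'(t)|\le\|\nabla g(F^{-1}(tu))\|$. For almost all $t\ge t_0$ we also have
$$w'(t)\le(2n/r-\beta+K)w(t)=-\tfrac12\beta w(t).$$
As $h(t_0)=0$, integration by parts gives, for $t_1>t_0$,
$$\frac\beta2\int_{t_0}^{t_1}h^2w\le-\int_{t_0}^{t_1}h^2w'\le2\int_{t_0}^{t_1}|hh'|w.$$
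The Cauchy-Schwarz inequality yields $\int_0^\infty h^2w\le16\beta^{-2}\int_0^\infty(h')^2w$. Integrating over $u$ and substituting $tu=F(x)$, we obtain
$$\int g^2\,e^{-b}|\det J|\,\pi\,dx\le\frac{16}{\beta^2}\int\|\nabla g\|^2\,e^{-b}|\det J|\,\pi\,dx.$$
The weight $e^{-b}|\det J|$ lies in $[1,D]$. □

Let $P$ be the transition operator of Step 3. Since $q$ is even, $P$ is a self-adjoint contraction on $L^2(\pi\,dx)$.

**Lemma 2.2.** *Let $\lambda=1/(2200Dn\kappa^2)$. If $g\in L^2(\pi\,dx)$ vanishes wherever $\phi\le r/2$, then*
$$\langle g,(I-P)g\rangle_\pi\ge2\lambda\|g\|_\pi^2.$$

*Proof.* Put
$$\Gamma=\iint\big(g(x+z)-g(x)\big)^2q(z)\pi(x)\,dz\,dx.$$
The quantity $2\langle g,(I-P)g\rangle_\pi$ is the same integral with $\min\{\pi(x),\pi(x+z)\}$ in place of $\pi(x)$. By (2.2) it is at least $\Gamma/e$.

The function $\bar g(x)=\int g(x+z)q(z)\,dz$ is continuously differentiable, and $\|g-\bar g\|_\pi^2\le\Gamma$ by Jensen's inequality. Moreover,
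$$\nabla\bar g(x)=-\int\big(g(x+z)-g(x)\big)\nabla q(z)\,dz.$$
The functions $\partial_iq/q$ are orthogonal in $L^2(q\,dz)$, and each has squared norm $10/s^2$. Bessel's inequality therefore gives $\|\nabla\bar g\|_\pi^2\le10\Gamma/s^2$. By (2.2), Lemma 2.1 applies to $\bar g$. Hence
$$\|g\|_\pi\le\Big(1+\frac{4\sqrt{10D}}{\beta s}\Big)\sqrt\Gamma\le14\kappa\sqrt{Dn\Gamma}.$$
The claim follows because $2e\cdot14^2<1100$. □

**Lemma 2.3.** *The expected number of evaluations in the stage is at most $CDn\kappa^2\big(n\log(2n\kappa)+Kr\big)$.*

*Proof.* Inserting idle steps only lengthens the stage, so we may replace $P$ by $(I+P)/2$. Let $\Omega=\{\phi>r/2\}$ and $P_*=1_\Omega\frac{I+P}2 1_\Omega$. This operator is positive semidefinite, and its norm is at most $1-\lambda$ by Lemma 2.2.

Let $q_0$ be the density of $x$ after Step 1, and let $\tau$ be the number of further steps needed to leave $\Omega$. Then
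$$\Pr(\tau>t)=\int q_0\,P_*^t1_\Omega\,dx\le(1-\lambda)^t\|q_0/\pi\|_\pi\|1\|_\pi.$$
By (2.2) and $q_0\le s^{-n}$, we have $\|q_0/\pi\|_\pi^2\le s^{-n}e^{\beta r+1}$. Since $\phi(x)\ge\|x-x^*\|\ge n^{-1/2}\sum_i|x_i-x_i^*|$, we also have $\|1\|_\pi^2\le(2\sqrt n/\beta)^n$. Thus $\Pr(\tau>t)\le e^\Lambda(1-\lambda)^t$, where
$$2\Lambda=n\log(2n\kappa)+4n+2Kr+1.$$
Summing $\min\{1,e^\Lambda(1-\lambda)^t\}$ over $t\ge0$ gives $\mathbb E\tau\le(\Lambda+2)/\lambda$. □

We can now state the global result.

**Theorem 2.4.** *Let Assumption 2.1 hold and let $r_0=\|F(x_0)\|>\varepsilon$. Algorithm 2.1 stops almost surely at a point with $\|x-x^*\|\le\|F(x)\|\le\varepsilon$. The expected number of evaluations of $\|F\|$ is at most*
$$CDn\kappa^2\Big(n\log(2n\kappa)\Big\lceil\log_2\frac{r_0}\varepsilon\Big\rceil+Kr_0\Big).$$
*In particular, (1.4) holds.*

*Proof.* Each stage at least halves $r$. So there are at most $\lceil\log_2(r_0/\varepsilon)\rceil$ stages, and their values of $r$ sum to at most $2r_0$. Apply Lemma 2.3 conditionally on the start of each stage. For (1.4), take $x_0=0$ and $\varepsilon=r_0/2$, use the better of Remark 2.1 (i) and (ii), and apply Markov's inequality. □

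## 3 Optimality of the Dependence on the Determinant

We first record two standard facts. Maps of the kind in (ii) go back to John [7].

**Lemma 3.1.** *Let $d\ge2$.*

*(i) If $u$ is uniform on the unit sphere of $R^d$ and $0<a<1$, then $\Pr(|e_1^Tu|\ge a)\le(1-a^2)^{(d-1)/2}$.*

*(ii) Let $Q:[0,\infty)\to SO(d)$ be smooth and constant near $0$, with $r\|Q'(r)\|\le a$. Then $S(x)=Q(\|x\|)x$ is a smooth diffeomorphism with $\det S'=1$ and $\|(S')^{\pm1}\|\le1+a$.*

*Proof.* (i) The variable $(e_1^Tu)^2$ has the law $\mathrm{Beta}(\frac12,\frac{d-1}2)$. This is stochastically dominated by $\mathrm{Beta}(1,\frac{d-1}2)$, whose tail at $a^2$ is the stated bound.

(ii) The inverse is $x\mapsto Q(\|x\|)^Tx$. At $x=ru$ with $\|u\|=1$, we have $S'=Q(I+rQ^TQ'uu^T)$, and $Q^TQ'$ is skew-symmetric. □

**Remark 3.1** Two reductions will be used in this section and the next.

(i) *Substitute answers.* Choose a map at random, independently of the method's random choices, and run the method with substitute answers. Suppose that, with probability at least $3/4$, the first $T$ substitute answers are the true ones and none of these queries is successful. On that event the true run coincides with the substitute run. By averaging, there is a fixed map on which the method succeeds within $T$ queries with probability at most $1/4$.

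(ii) *Padding and scaling.* Let $\Phi:R^d\to R^d$, $d\le n$, satisfy $\|\Phi(0)\|\le2$, $\|\Phi'\|\le a$ and $\|(\Phi')^{-1}\|\le a'$, with $a,a'\ge1$. Put
$$F(x,\tilde x)=\tfrac12\big(\Phi(2a'x),\,2a'\tilde x\big),\qquad(x,\tilde x)\in R^d\times R^{n-d}.$$
Then $\|F(0)\|\le1$, and (1.2) holds with $\kappa=aa'$. The determinant ratio is unchanged, and the Lipschitz constant of the Jacobian is multiplied by $2(a')^2$. A query to $F$ is answered by one query to $\Phi$, and success for $F$ implies success for $\Phi$.

The next lemma gives a map whose residual increases radially outside a double cone and a small ball. Its determinant ratio is close to the reciprocal of the solid angle of the cone.

**Lemma 3.2.** *Let $d\ge2$, $0<\delta\le1/12$ and $\rho>0$. There is a smooth diffeomorphism $\Phi$ of $R^d$ such that*

*(i) $\|\Phi'\|\le C$, $\|(\Phi')^{-1}\|\le C/\delta$, and $|\det\Phi'|$ varies by a factor of at most $(C/\delta)(\frac34-4\delta)^{-(d-1)/2}$;*

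*(ii) $1\le\|\Phi(0)\|\le1+3\rho$;*

*(iii) $\|\Phi(x)\|=1+3\|x\|$ whenever $\|x\|>2\rho$ and $|e_1^Tx|<(\frac12-\delta)\|x\|$.*

*Proof.* We first introduce coordinates $(t,y)\in R\times R^{d-1}$ whose $t$-lines approach the origin until they enter the cone.

Let $\omega$ vanish on $(-\infty,-2\delta]$. Let $\omega'(\tau)$ be $2(\tau+2\delta)$ times a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-\delta,\frac12]$ and supported in $(-2\delta,\frac12+\delta)$. Then $0\le\omega\le(\frac12+3\delta)^2$. The function $m=\sqrt{1-\omega}$ is nonincreasing, is constant for $\tau\ge\frac12+\delta$, and satisfies
$$\max\{\tfrac7{16},\tfrac34-4\delta\}\le m^2\le1,\qquad|m'(\tau)|\le2\max\{\tau+2\delta,0\}.\tag{3.1}$$
Choose a smooth positive function $\ell$ on $[0,\infty)$ which is constant near $0$, has $0\le\ell'\le1$, and satisfies $\ell(s)=s$ for $s\ge\rho$. Then $\ell(s)\ge s$. Writing $s=\|y\|$, $\ell=\ell(s)$ and $\tau=t/\ell$, define
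$$X(t,y)=(t,\,m(\tau)y).$$

For fixed $t$, the map $y\mapsto m(\tau)y$ preserves rays. Its derivative has the tangential eigenvalue $m$, with multiplicity $d-2$, and the radial eigenvalue $m-\tau m'\,s\ell'/\ell$. By (3.1), $-2\delta^2\le-\tau m'\le7/8$, so the radial eigenvalue lies in $[\frac12,2]$. Also $\|\partial_t(my)\|\le|m'|\le2$. Hence $X$ is a smooth diffeomorphism, and
$$\|(X')^{\pm1}\|\le C,\qquad\tfrac12(\tfrac34-4\delta)^{(d-1)/2}\le\det X'\le2.\tag{3.2}$$

Put $V(t,y)=\ell\sqrt{\tau^2+m^2}$. Regarded as a function of $t$ and $\ell$, it has the bounded derivatives
$$\partial_tV=\frac{\tau-\omega'/2}{\sqrt{\tau^2+m^2}},\qquad\partial_\ell V=\frac{m^2+\tau\omega'/2}{\sqrt{\tau^2+m^2}}.$$
Everywhere $\partial_tV\le1$. For $\tau\le\frac12$ we have $\tau-\omega'/2\le\min\{\tau,-\delta\}$, and so $\partial_tV\le-\delta/2$.

Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,\frac12-\delta]$, $0\le\chi'\le1$, and $\chi'=1$ on $[\frac12,\infty)$. Define
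$$W=\sqrt{(1+3V)^2-\|y\|^2},\qquad A=W-4\ell\chi(\tau),\qquad\Phi(X(t,y))=(A(t,y),\,y).$$
Since $V^2\ge\frac7{16}\|y\|^2$, we have $1\le(1+3V)/W\le6/5$. As $\chi-\tau\chi'$ is bounded, it follows that $\|\nabla A\|\le C$. Furthermore,
$$\partial_tA=3\,\frac{1+3V}{W}\,\partial_tV-4\chi'(\tau).$$
This is at most $-3\delta/2$ for $\tau\le\frac12$, and at most $\frac{18}5-4$ for $\tau\ge\frac12$. Hence $\delta\le-\partial_tA\le C$. With (3.2), this shows that $\Phi$ is a diffeomorphism satisfying (i).

For $\tau\le\tau_1:=\frac12-\delta$ we have $\|\Phi\|=1+3V$, which gives (ii). Let $x=X(t,y)$ be as in (iii). Then $\|y\|\ge m\|y\|\ge\frac{\sqrt3}2\|x\|>\rho$. So $V=\|x\|$ and
$$e_1^Tx/\|x\|=\tau/\sqrt{\tau^2+m^2}.$$
The right side increases for $\tau\ge0$. At $\tau=\tau_1$ it is at least $\tau_1$, because $\omega(\tau_1)\ge\tau_1^2$. Hence $\tau<\tau_1$, and (iii) follows. □

We now give the cone an independent direction at each scale. This does not affect the determinant ratio.

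**Theorem 3.3.** *There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and $1\le D\le e^{n/8}$,*
$$N(n,\kappa,D,\infty)\ge c\,\kappa^{-1}D^{1-C/\kappa}.$$
*If also $\kappa\ge\log D$, then*
$$\frac{cD}{\log(2D)}\le N(n,\kappa,D,\infty)\le CDn^2\kappa^2\log(2n\kappa).$$

*Proof.* Fix $d$ and $\delta$ as in Lemma 3.2, and put
$$p=(\tfrac34+\delta)^{(d-1)/2},\qquad T=\lfloor1/(4p)\rfloor,\qquad r_j=2^{j+1}\rho.$$
Take $\rho\le1/3$ so small that $\|\Phi(x)\|\ge\|\Phi(0)\|-\frac14$ for $\|x\|\le r_T$. This is possible because the bound on $\Phi'$ does not depend on $\rho$.

Let $Q_0,\dots,Q_T$ be independent Haar distributed elements of $SO(d)$. Write $Q_{j+1}Q_j^T=\exp Z_j$, where $Z_j$ is a measurable choice of a skew-symmetric logarithm of norm at most $\pi$. Fix a smooth function $\zeta$ on $[1,2]$, equal to $0$ near $1$ and to $1$ near $2$. Set
$$Q(r)=\exp\big(\zeta(r/r_j)Z_j\big)Q_j,\qquad r_j\le r\le r_{j+1},$$
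and extend $Q$ as a constant on each side of $[r_0,r_T]$. Each $Q(r)$ is Haar distributed, since $Z_j$ is independent of $Q_j$. For $r\le r_j$ it depends only on $Q_0,\dots,Q_j$. For $r\ge r_j$ it depends only on $Q_j,\dots,Q_T$. By Lemma 3.1 (ii), the map
$$\tilde\Phi(x)=\Phi\big(Q(\|x\|)x\big)$$
satisfies Lemma 3.2 (i) with larger absolute constants.

Answer the $j$th query $x_j$, $1\le j\le T$, as follows. If $\|x_j\|<r_j$, give the true answer. Otherwise give the value and derivatives of $\frac12(1+3\|x\|)^2$ at $x_j$. Then $x_j$ depends only on $Q_0,\dots,Q_{j-1}$ and the method's random choices. Conditionally on these, if $\|x_j\|\ge r_j$, the direction of $Q(\|x_j\|)x_j$ is uniform. The set in Lemma 3.2 (iii) is open, so by Lemma 3.1 (i) the $j$th answer is wrong with probability at most $p$.

Thus all $T$ answers are true with probability at least $3/4$. In that case no query is successful, by the choice of $\rho$. Remark 3.1 gives an absolute constant $C_1$ such that $N(n,\kappa,D,\infty)\ge1/(4p)$ whenever
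$$2\le d\le n,\qquad\kappa\ge C_1/\delta,\qquad D\ge(C_1/\delta)(\tfrac34-4\delta)^{-(d-1)/2}.\tag{3.3}$$

It remains to choose the parameters. Let $\kappa\ge12C_1$ and put
$$\delta=C_1/\kappa,\qquad a=-\tfrac12\log(\tfrac34-4\delta),\qquad a'=-\tfrac12\log(\tfrac34+\delta).$$
Then $\frac17<a<\frac12$ and $0\le a-a'\le6\delta$. If $D<2\kappa$, the first assertion is trivial. Otherwise take $d=1+\lfloor a^{-1}\log(D/\kappa)\rfloor$. Since $D\le e^{n/8}$, (3.3) holds, and
$$1/p=e^{a'(d-1)}\ge e^{-1/2}(D/\kappa)^{a'/a}\ge e^{-1/2}\kappa^{-1}D^{1-42\delta}.$$
This proves the first assertion. For the second, apply the first with $\max\{\kappa_0,\log D\}$ in place of $\kappa$, and use Theorem 2.4. □

## 4 Systems with a Lipschitz Continuous Jacobian

The maps of Section 3 use a new scale for every query, so the Lipschitz constants of their Jacobians can be exponential in $T$. In this section we fit $2^{k+1}-1$ hidden directions into $k+1$ scales. We compose maps, each of which adds a constant to the norm outside its own cone. The difficulty is to keep the condition number of the composition bounded.

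Let $d\ge3$ and fix a unit vector $e\in R^d$. For $z\ne0$, let $\theta(z)$ be the sine of the angle between $z$ and $e$. For an invertible matrix $G$ put
$$\nu(G)=\log\max\{\|G\|,\|G^{-1}\|\}.$$
This quantity is subadditive under products and vanishes on orthogonal matrices. In the next two proofs, constants do not depend on $\rho$ until $\rho$ is fixed.

**Lemma 4.1.** *There is an absolute constant $\theta_0\in(0,\frac14]$ with the following property. Put $\mathcal C=\{z:e^Tz>0,\ \theta(z)\le\theta_0\}$. For every unit vector $v\perp e$ and every $\rho\in(0,\frac14]$, there is a smooth diffeomorphism $E=E_v$ of $R^d$ such that*

*(i) $E(0)=e$, and $\|E(z)\|=\|z\|+1$ whenever $\|z\|\ge\rho/2$ and $v^Tz\le\|z\|/2$;*

*(ii) $\|(E')^{\pm1}\|\le C$, $\|E''\|\le C/\rho$, and $\|(E-\mathrm{id})^{(j)}(z)\|\le C\|z\|^{-j}$ for $j=0,1,2$;*

*(iii) if $z\in\mathcal C$ and $\|z\|\ge\rho/2$, then $E(z)\in\mathcal C$ and $\nu(E'(z))\le C\big(\theta(z)-\theta(E(z))\big)$;*

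*(iv) $E(v)=0$, and $E$ is a rigid motion on a ball of radius $c$ about $v$.*

*Proof.* Write $z=ru$ with $\|u\|=1$. We take
$$E=e+\Xi^{-1}\circ H,$$
where $H$ preserves spheres and $\Xi$ preserves rays. Let $\eta\le1/4$ be a small positive absolute constant, chosen below. All cutoffs are smooth with values in $[0,1]$.

*The map $\Xi$.* Put
$$\Delta(z)=1+r-\|e+z\|=\frac{2r(1-e^Tu)}{1+r+\|e+z\|}.\tag{4.1}$$
Along each ray, $\Delta$ is concave, nondecreasing and zero at the origin. Hence $0\le\partial_r\Delta\le\Delta/r$. Let $\chi_0$ be a cutoff equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$\chi(z)=\chi_0(\eta r)+\big(1-\chi_0(\eta r)\big)\,\chi_0(4r/\rho)\Big(1-\chi_0\Big(\frac{1-e^Tu}\eta\Big)\Big),$$
$$\Xi(z)=z-\chi(z)\Delta(z)u.$$
Then $\chi=1$ on the set
$$\mathcal G=\{r\ge\rho/2,\ e^Tu\ge1-\eta\}\cup\{r\ge2/\eta\}.$$

On the support of $\chi$, either $1-e^Tu\le2\eta$ or $r\ge1/\eta$. In both cases $\Delta/r\le4\eta$ and $\|e+z\|\ge(1+r)/2$. Also $r|\partial_r\chi|$ is bounded independently of $\eta$. We can therefore fix $\eta$ so that $|\partial_r(\chi\Delta)|\le1/2$.

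Then $\Xi$ maps each ray onto itself, with radial derivative and tangential stretch in $[\frac12,\frac32]$. It is the identity for $r\le\rho/4$ and on a ball of fixed radius about $-e$. Differentiating (4.1) gives
$$\|(\Xi-\mathrm{id})^{(j)}(z)\|\le C\min\{r,1\}\,r^{-j},\qquad j=0,1,2.\tag{4.2}$$
Since $\Xi'$ is block triangular with respect to $u$ and $u^\perp$, its inverse is bounded. So $\Xi$ is a diffeomorphism, and (4.2) also holds for $\Xi^{-1}$. If $z\in\mathcal G$, then $\Xi^{-1}(z)$ lies on the same ray and no closer to the origin, so it also belongs to $\mathcal G$. Therefore
$$\|e+\Xi^{-1}(z)\|=1+\|z\|,\qquad\forall z\in\mathcal G.\tag{4.3}$$

*The map $H$.* On the unit sphere consider the tangent fields
$$Y_1(u)=\tfrac\pi2\,a(e^Tu)\,(ve^T-ev^T)u,\qquad Y_2(u)=\tfrac2\eta\,b(e^Tu)\,\big(e-(e^Tu)u\big).$$
Here $a$ is a cutoff equal to $1$ on $[-1,\frac12]$ and to $0$ near $1$. The cutoff $b$ equals $1$ on $[-\frac{\sqrt3}2,1-\eta]$ and $0$ near $\pm1$.

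In unit time, $Y_1$ carries the cap of angular radius $\pi/6$ about $v$ rigidly onto the corresponding cap about $-e$. It thus carries $\{v^Tu\le\frac12\}$ into $\{e^Tu\ge-\frac{\sqrt3}2\}$. Where $b=1$, the field $Y_2$ increases $e^Tu$ at a rate of at least $2$. So in unit time it carries the latter set into $\{e^Tu\ge1-\eta\}$.

Let $\Psi_\sigma$ be the time-$\sigma$ flow of $Y_1$ followed by that of $Y_2$. Put
$$H(ru)=r\,\Psi_{\sigma(r)}(u),\qquad\sigma(r)=\chi_0(4r/\rho)\big(1-\chi_0(\eta r/2)\big).$$
The derivatives of both fields are bounded independently of $d$. By Gronwall's inequality, so are the first two derivatives of $\Psi_\sigma^{\pm1}$ with respect to $(\sigma,u)$, for $0\le\sigma\le1$. Hence $H$ is a norm preserving diffeomorphism with $\|(H')^{\pm1}\|\le C$ and $\|H''\|\le C/r$. It is the identity for $r\le\rho/4$ and for $r\ge4/\eta$. Choose $\theta_0$ so small that $H$ is the identity and $e^Tu>1-\eta$ on a neighbourhood of $\mathcal C$.

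*Verification.* The points described in (i) are mapped by $H$ into $\mathcal G$, so (4.3) gives (i). The bounds on $H$ and (4.2) give (ii). Near $v$, the map $H$ is a rotation with $H(v)=-e$, which gives (iv).

For $z$ as in (iii), put $z'=\Xi^{-1}(z)$. Then $z'=(r+\Delta(z'))u$ and $\Delta(z')\le2\eta\le\frac12$. The point $E(z)=e+z'$ has norm $r+1$, so
$$\theta(E(z))\le\theta(z)\,\frac{r+1/2}{r+1}.$$
On $\mathcal C$ we have $1-e^Tu\le\theta^2$ and $\|\nabla(e^Tu)\|=\theta/r$. Hence (4.1) gives $\|\Xi'(z')-I\|\le C\theta(z)/(r+1)$. As $(\Xi')^{-1}$ is bounded, $\nu(E'(z))\le C\theta(z)/(r+1)$. This proves (iii). □

The *copy of size $w$* of a map $G$ is $z\mapsto wG(z/w)$. We define *blocks* recursively. A block of height $0$ is a map $E_v$. A block of height $k\ge1$ is
$$B=\tilde E\circ U,\qquad U=B_2\circ B_1,\qquad\tilde E=E_v\circ\big(\mathrm{id}+\psi\cdot(U^{-1}-\mathrm{id})\big).\tag{4.4}$$
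The *children* $B_1$ and $B_2$ are copies of size $\rho$ of blocks of height $k-1$, each with its own vectors. The function $\psi$ is a fixed cutoff in $\|z-v\|$, equal to $1$ for $\|z-v\|\le\frac1{10}$ and to $0$ for $\|z-v\|\ge\frac15$. Its purpose is to cancel $U$ near the zero of $B$. We call $\tilde E$ the *top factor*. At height $0$ we put $U=\mathrm{id}$ and $\tilde E=E_v$.

Unfolding (4.4) gives
$$B=E_L\circ\dots\circ E_1,\qquad L=2^{k+1}-1,$$
where $E_i$ is a copy of size $w_i$ of a top factor with vector $v_i$. The map $E_i$ depends only on $v_1,\dots,v_i$, and
$$w_L=1,\qquad\sum_{i<L}w_i\le4\rho,\qquad w_{i-1}\ge\rho w_i\quad(2\le i\le L).\tag{4.5}$$

**Lemma 4.2.** *Let $\rho$ be a sufficiently small absolute constant. Then every top factor is a smooth diffeomorphism satisfying Lemma 4.1 (i)–(iii), with constants independent of $\rho$. Every block $B$ of height $k$ satisfies*
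$$\|B(0)\|\le2,\qquad\|(B')^{\pm1}\|\le C,\qquad\|B''\|\le(C/\rho)^{k+1}.$$

*Proof.* Let $C_0\ge1$ be the constant in Lemma 4.1 (ii), and put $A=16C_0$. We show by induction on the height that top factors satisfy (ii) with the constant $2C_0$.

Suppose this holds for the factors of $U$. By (4.5), their displacements sum to at most $A\rho/2$. If $\|z\|\ge A\rho$, all intermediate images of $z$ therefore have norm at least $\|z\|/2$. Along this trajectory,
$$\|E_i'-I\|\le Cw_i/\|z\|,\qquad\|E_i''\|\le Cw_i/\|z\|^2.$$
The chain rule now gives, for $\|z\|\ge A\rho$,
$$\nu(U'(z))\le C,\qquad\|(U-\mathrm{id})^{(j)}(z)\|\le C\rho\|z\|^{-j},\quad j=0,1,2.\tag{4.6}$$
Consequently $\psi\cdot(U^{-1}-\mathrm{id})$ has $C^2$ norm at most $C\rho$. For small $\rho$, the map $\tilde E$ is then a diffeomorphism satisfying (ii) with the constant $2C_0$. Properties (i) and (iii) are unaffected, because $\psi$ is supported where $v^Tz>\|z\|/2$. This completes the induction.

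Call an input $z$ to a block of size $w$ *deep* if $\|z\|<A\rho w$. For small $\rho$, a block $B$ of size $w$ has three properties.

(a) If $z$ is not deep, then $\nu(B'(z))\le C$. This follows from (4.6) and (ii).

(b) If $\|B(z)\|<A\rho w$, then $B'(z)$ is orthogonal. Indeed, for $w=1$, (4.4) gives $B=E_v$ on the ball of radius $1/20$ about $v$. By (iv), $B$ maps a ball of fixed radius rigidly onto a ball about $0$.

(c) If $z$ is deep, then $\|B(z)-we\|\le C\rho w$, because $\tilde E(0)=e$. So $B(z)\in\mathcal C$ and $\|B(z)\|\ge w/2$.

Now fix a point, and follow it through a block $B$ of size $1$. If the point is not deep, (a) bounds $\nu(B')$. Otherwise descend through the recursion as follows.

- If the first child receives a deep input, pass to it.
- If only the second child receives a deep input, pass to the second child. By (b), the first child then has an orthogonal derivative at its input.
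- Stop when neither child receives a deep input, or at height $0$.

Let $B_*$ be the block at which we stop. The factors preceding $B_*$ together contribute an orthogonal matrix to $B'$. The block $B_*$ contributes at most $C$ to $\nu(B')$, by (a) for its children and (ii) for its top factor. By (c), its output lies in $\mathcal C$ and has norm at least half its size.

By (i), (iii) and (4.5), every later factor $E_i$ then receives an input in $\mathcal C$ of norm at least $\rho w_i/2$. The bounds in (iii) telescope, so all later factors together contribute at most $C\theta_0$. Hence $\nu(B')\le C$, independently of $k$.

Starting from $E_1(0)=w_1e$, properties (i) and (iii) also give $\|B(0)\|=\sum_iw_i\le2$. Finally, let $M_k$ be the supremum of $\|B''\|$ over blocks of height $k$. All blocks have bounded first derivatives, so (4.4) gives $M_k\le C(1+M_{k-1})/\rho$. Since $M_0\le C/\rho$, the last bound follows. □

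**Theorem 4.3.** *There is an absolute constant $\kappa_0$ such that, for all $n$, $D$, $M$ and $\kappa\ge\kappa_0$,*
$$N(n,\kappa,D,M)\ge c\min\{D,M,2^n\}^c.$$

*Proof.* Fix a small absolute $\rho$ as in Lemma 4.2. Let $k\ge1$ and $d=10k+22$. Let $B$ be a block of height $k$ whose vectors $v_1,\dots,v_L$ are independent and uniform on the unit sphere of $e^\perp$. Write $z_0(x)=x$ and $z_i(x)=E_i(z_{i-1}(x))$.

For $1\le j\le L-1$, answer the $j$th query $x_j$ with the value and derivatives of
$$x\mapsto\tfrac12\big(\|z_j(x)\|+w_{j+1}+\dots+w_L\big)^2.\tag{4.7}$$
If $z_j(x_j)=0$, give any fixed answer. Then $x_j$ depends only on $v_1,\dots,v_{j-1}$ and the method's random choices. So for $i\ge j$, the point $z_{i-1}(x_j)$ is independent of $v_i$. By Lemma 3.1 (i), the event
$$z_{i-1}(x_j)\ne0\quad\text{and}\quad v_i^Tz_{i-1}(x_j)\ge\tfrac12\|z_{i-1}(x_j)\|$$
has probability at most $(3/4)^{(d-2)/2}<4^{-k-2}$. There are at most $L^2<4^{k+1}$ such events. With probability at least $3/4$ none occurs, and we assume this.

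Fix $j$ and write $z_i=z_i(x_j)$. If $\|z_{j-1}\|\ge\rho w_j/2$, then $\|z_j\|\ge w_j$ by (i). Otherwise $\|z_j\|\ge w_j(1-C\rho)$ by (ii) and $E_j(0)=w_je$. In either case $\|z_j\|>w_j/2$. By (4.5) and induction,
$$\|z_{i-1}\|>\rho w_i/2,\qquad\|z_i\|=\|z_{i-1}\|+w_i,\qquad i>j.$$
The hypotheses of (i) hold strictly here, so these identities persist near $x_j$. Thus (4.7) is the true merit function near $x_j$. Moreover $\|B(x_j)\|>w_L=1\ge\frac12\|B(0)\|$, so the query is not successful.

By Lemma 4.2, the determinant ratio of $B$ is at most $C^d$, and $B'$ has Lipschitz constant at most $C^k$. Remark 3.1 gives absolute constants $\kappa_0$ and $C_2>1$ such that $N(n,\kappa,D,M)\ge L\ge2^k$ whenever
$$\kappa\ge\kappa_0,\qquad n\ge10k+22,\qquad\min\{D,M\}\ge C_2^k.$$
Take the largest such $k$. If there is none, $\min\{D,M,2^n\}$ is bounded by an absolute constant, and the claim is trivial. □

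Theorems 2.4 and 4.3 give the following characterization at once.

**Corollary 4.4.** *Let $\kappa_n\ge\kappa_0$ be polynomially bounded in $n$. Then $N(n,\kappa_n,D_n,M_n)$ is polynomially bounded if and only if $\min\{D_n,M_n\}$ is. For fixed $\kappa\ge\kappa_0$, the complexity of residual methods under (1.2) alone is $N(n,\kappa,\kappa^n,\infty)=2^{\Theta(n)}$.*

## 5 Deterministic Methods

For deterministic residual methods, a constant determinant is not enough, even when $F$ is nearly an isometry.

**Theorem 5.1.** *Let $n\ge2$, $1<\kappa\le2$, and let $T$ be a positive integer with*
$$T<\exp\big((\kappa-1)^2(n-1)/1024\big).$$
*For every deterministic residual method there is a smooth $F\in\mathcal F(n,\kappa,1,\infty)$ on which none of its first $T$ queries is successful.*

*Proof.* Put $\delta=(\kappa-1)/16$ and $a=(1+3\delta)(1+\delta)$, so that $a^2\le e^{8\delta}\le\kappa$. It suffices to defeat an arbitrary deterministic method with a map $\Phi$ satisfying $\det\Phi'=1$, $\|(\Phi')^{\pm1}\|\le a$ and $\|\Phi(0)\|=1$. The theorem then follows by the change of variable $F(x)=\Phi(ax)$.

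Answer each query $x$ with the value and derivatives at $x$ of
$$x'\mapsto\tfrac12\big\|x'-x+\sqrt{1+\|x\|^2}\,e_1\big\|^2.\tag{5.1}$$
Let $\mathcal X$ consist of the origin and the first $T$ queries. It contains at most $T^2$ unordered pairs, and $T^2(1-\delta^2)^{(n-1)/2}<1$. By Lemma 3.1 (i), there is a unit vector $v$ such that
$$|v^T(x-x')|\le\delta\|x-x'\|,\qquad\forall x,x'\in\mathcal X.$$

Write $x=tv+y$ with $y\perp v$. On $\mathcal X$ we have $|t-t'|\le\frac2{\sqrt3}\delta\|y-y'\|$. Hence $g(y)=\sqrt{1+t^2}-t$ is well defined on the projection of $\mathcal X$, with Lipschitz constant less than $3\delta$. Extend $g$ as a constant on a sufficiently small ball about each projected point, and then to a $3\delta$-Lipschitz function on $v^\perp$. Mollify it on a still smaller scale.

The shear $\Phi_0(x)=x+g(y)v$ is smooth, with $\det\Phi_0'=1$ and $\|(\Phi_0')^{\pm1}\|\le1+3\delta$. Near each $x\in\mathcal X$ it is a translation, and $\|\Phi_0(x)\|=\sqrt{1+\|x\|^2}$.

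For $x\in\mathcal X$, choose a skew-symmetric $Z_x$ of norm at most $\pi$ such that $\exp(Z_x)e_1=\Phi_0(x)/\|\Phi_0(x)\|$. On disjoint balls about the points of $\mathcal X$, put
$$S(x')=x+\exp\big(\zeta(\|x'-x\|)Z_x\big)(x'-x),$$
and let $S$ be the identity elsewhere. Here $\zeta$ is smooth, equals $1$ near $0$, vanishes near the radius of the balls, and satisfies $r|\zeta'(r)|\le\delta/\pi$. Such a function exists because $\int_0^1dr/r$ diverges.

By Lemma 3.1 (ii), $\Phi=\Phi_0\circ S$ has the required bounds. Near $x\in\mathcal X$,
$$\Phi(x')=\exp(Z_x)\big(x'-x+\sqrt{1+\|x\|^2}\,e_1\big).$$
So all the answers (5.1) are true, and every query has residual at least $1=\|\Phi(0)\|$. □

**Remark 5.1** The hard maps in Sections 3–5 are smooth, have bounded level sets, and have no stationary point of $f$ other than the solution. They satisfy the hypotheses of the global convergence theorem in [17]. Since the method of [17] is a deterministic residual method, all three lower bounds apply to it, for any choice of its parameters.

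## 6 Conclusions

For condition numbers above an absolute constant and at most polynomial in the dimension, we have determined which of the classes $\mathcal F(n,\kappa,D,M)$ can be solved through the merit function at polynomial cost. Either the Lipschitz constant of the Jacobian or the variation of its determinant must be polynomially bounded, and either condition suffices. Under the second condition alone, randomization is indispensable.

The upper bound uses only residual norms, so it also holds when the vector $F(x)$ is available. The lower bounds do not cover methods that use $F(x)$ or $J(x)$ themselves. We have not determined the best exponent of $M$ in (1.6), or the best powers of $n$ and $\kappa$ in (1.4).

## References

[1] Y. Abbasi-Yadkori, P. L. Bartlett, V. Gabillon and A. Malek, Hit-and-run for sampling and planning in non-convex spaces, *Proc. Mach. Learn. Res.* 54 (2017) 888–895.

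[2] C. Andrieu, A. Lee, S. Power and A. Q. Wang, Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles, *Ann. Appl. Probab.* 34 (2024) 4022–4071.

[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020) 71–120.

[4] Y. Ding and Y. Yuan, Exponential deterministic query complexity of Goldstein stationarity, arXiv:2609.38082, 2026.

[5] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* 5 (1989) 379–416.

[6] R. Holley and D. Stroock, Logarithmic Sobolev inequalities and stochastic Ising models, *J. Stat. Phys.* 46 (1987) 1159–1194.

[7] F. John, Rotation and strain, *Comm. Pure Appl. Math.* 14 (1961) 391–413.

[8] A. T. Kalai and S. Vempala, Simulated annealing for convex optimization, *Math. Oper. Res.* 31 (2006) 253–266.

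[9] G. Kornowski and O. Shamir, Oracle complexity in nonsmooth nonconvex optimization, *J. Mach. Learn. Res.* 23 (2022), no. 314.

[10] D. Li and M. Fukushima, A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations, *SIAM J. Numer. Anal.* 37 (1999) 152–172.

[11] N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller and E. Teller, Equation of state calculations by fast computing machines, *J. Chem. Phys.* 21 (1953) 1087–1092.

[12] Yu. Nesterov, Modified Gauss-Newton scheme with worst case guarantees for global performance, *Optim. Methods Softw.* 22 (2007) 469–483.

[13] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[14] H. Su, L. Zhang and J. Zhao, First-order optimization under uniform nondegeneracy: geometry, computation, and information, arXiv:2609.06946, 2026.

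[15] N. Yudin and A. Gasnikov, Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355, 2026.

[16] Y. Zhang, P. Liang and M. Charikar, A hitting time analysis of stochastic gradient Langevin dynamics, *Proc. Mach. Learn. Res.* 65 (2017) 1980–2022.

[17] W. Zhou and L. Zhang, A BFGS method using inexact gradient for general nonlinear equations, *Pacific J. Optim.* 21 (2025) 89–106.
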